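# Inclusion of Context-Specific Causal Models: A Graphical Criterion and a Polynomial-Time Test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Duarte and Solus characterized when two CStrees define the same model, and extended their criterion to complete intervention targets. We solve the more general problem of deciding when one CStree model is contained in another. Inclusion holds exactly when one d-separation statement is satisfied for each stage of the containing tree. The criterion extends to arbitrary sets of targeted stages, with or without an observational experiment.

We show that inclusion can be decided in deterministic polynomial time from the lists of stages, although deciding a single independence statement from the same input is coNP-hard. For arbitrary compatibly labeled staged trees we give a randomized polynomial-time test. Finally, we show that Meek's conjecture, whose extension to CStrees was suggested by Duarte and Solus, fails on six binary variables.

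## 1. Introduction

This paper determines when every distribution in one CStree model belongs to a second, for observational and for interventional models.

**1.1. Inclusion of CStrees.** A CStree specifies a causal ordering and, for each variable, a partition of the outcomes of its predecessors into contexts. Duarte and Solus [2022, Corollary 3.6] characterize equality of two such models by the skeletons and v-structures of their minimal context graphs. Pensar et al. [2015] characterize equivalence of labeled DAGs by comparing one pair of DAGs for each joint outcome, and Görgen and Smith [2018] traverse equivalence classes of staged trees by swaps and resizes. These results concern equality. Nested hypothesis tests and greedy structure search also require the inclusion order.

For DAGs, inclusion is described by Chickering's [2002] proof of Meek's conjecture. Even there it has no characterization by conditions on a bounded number of nodes [Kočka et al., 2001]. Context-specific models present further obstacles. The separation rule of Boutilier et al. [1996] is incomplete, and implication of context-specific independence (CSI) relations is coNP-hard [Corander et al., 2019]. Alexandr et al. [2022] describe the relations of balanced CStrees. In general, one can substitute a parametrization of one model into the equations of the other [Boege and Solus, 2024], but these equations involve exponentially many joint probabilities.

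We give a complete graphical criterion for inclusion (Theorem 3.4), and our main result is that it can be decided in deterministic polynomial time (Theorem 3.10). The input is the list of stage-defining contexts, with no bound on their sizes. This list can be exponentially shorter than both the event tree and its chain event graph. For instance, the binary DAG with edges $i\to i+r$ for $i\le r$, ordered $1,\dots,2r$, has $3r$ stages, while its chain event graph has at least $2^r$ vertices.

Duarte and Solus [2022, Section 7] also suggest extending Meek's conjecture to CStrees. Theorem 3.12 rules this out, even if arbitrary refinements and arbitrary moves within an equivalence class are allowed.

**1.2. Inclusion of interventional CStrees.** The interventional criterion in [Duarte and Solus, 2022, Theorem 4.6] builds on Yang et al. [2018]. It decides equality when an observational experiment is present and all targets are *complete*, a closure condition involving the minimal contexts. Theorem 4.1 decides inclusion, needs neither assumption, and again gives a polynomial-time test.

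Section 2 fixes notation, and Sections 3 and 4 state the results. The proofs are collected in Appendix A.

## 2. Preliminaries

Let $X_1,\dots,X_p$ have state spaces $[d_i]=\{1,\dots,d_i\}$ with $d_i\ge2$. Put $d=\max_i d_i$, $\mathcal R_A=\prod_{i\in A}[d_i]$ and $\mathcal R=\mathcal R_{[p]}$. All distributions are strictly positive. A *context* is an element $\alpha$ of some $\mathcal R_A$, and $\operatorname{dom}\alpha=A$. We write $\alpha\subseteq x$ if $x$ extends $\alpha$. Two contexts are *compatible* if they agree on their common domain.

**2.1. CStree models.** We describe CStrees by their stage-defining contexts, as in [Rios et al., 2024]. A *CStree* $\mathcal T$ consists of a causal ordering of $[p]$ and, for each $j$, a list of contexts on variables preceding $j$ such that every $x\in\mathcal R$ extends exactly one of them. A *stage* is a pair $s=(j,\alpha)$ with $\alpha$ in the list for $j$. Its *head* is $j$ and its *scope* is $\{j\}\cup\operatorname{dom}\alpha$.

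Let $s_j(x)$ be the stage with head $j$ whose context $x$ extends. The model $\mathcal M(\mathcal T)$ consists of the distributions
$$f(x)=\prod_{j=1}^p\theta_{s_j(x)}(x_j),$$
where each $\theta_{(j,\alpha)}$ is an arbitrary positive distribution on $[d_j]$. By the chain rule, $f\in\mathcal M(\mathcal T)$ exactly when the conditional law of each variable given its predecessors is constant on each of its stages.

The *local DAG* $\mathcal G_x$ has an edge $i\to j$ whenever $i$ is in the domain of the context of $s_j(x)$. Compare the context-specific graphs of Pensar et al. [2015].

**2.2. DAG models.** We write $\mathcal M(\mathcal G)$ for the model of a DAG $\mathcal G$. Each node is its own ancestor, and its *family* consists of itself and its parents. The *moral graph* joins any two nodes that lie in a common family. We use the fact that d-separations are independences of $\mathcal M(\mathcal G)$, together with two classical results.

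**Theorem 2.1** (Lauritzen et al. [1990]). *A set $C$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $A\cup B\cup C$.*

**Theorem 2.2** (Verma and Pearl [1990]). *Two DAGs define the same model if and only if their skeletons and v-structures agree.*

## 3. Inclusion of CStrees

We compare two CStrees $\mathcal T$ and $\mathcal T'$ on $\mathcal R$, with $n$ and $n'$ stages. The variables are numbered so that $\mathcal T'$ has causal ordering $1,\dots,p$. The ordering of $\mathcal T$ is arbitrary. Their local DAGs are $\mathcal G_x$ and $\mathcal G'_x$.

**3.1. Query graphs.** A *query* is a pair $q=(k,\beta)$, where $\beta$ is a context with $\operatorname{dom}\beta\subseteq[k-1]$. Every stage of $\mathcal T'$ is a query.

**Definition 3.1.** A stage $(j,\alpha)$ of $\mathcal T$ is *live* for $q=(k,\beta)$ if $j$ is an ancestor of $[k]$ in $\mathcal G_x$ for some $x$ extending both $\alpha$ and $\beta$. The *query graph* $\mathcal G_q$ has the heads of the live stages as nodes. It has an edge $i\to j$ whenever $i\in\operatorname{dom}\alpha$ for a live stage $(j,\alpha)$. We call $q$ *separated* if $\operatorname{dom}\beta$ d-separates $k$ from $[k-1]\setminus\operatorname{dom}\beta$ in $\mathcal G_q$.

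Thus $\mathcal G_q$ is obtained by restricting each $\mathcal G_x$ with $x\supseteq\beta$ to the ancestors of $[k]$, and then taking the union. It respects the ordering of $\mathcal T$, and all its nodes are ancestors of $[k]$. We attach four sets to it:

- $H_q$ consists of the nodes reachable from $k$ in the moral graph using only nodes $\ge k$;
- $J_q$ consists of the nodes whose families meet $H_q$;
- $B_q$ is the union of these families with $H_q$ removed;
- $\operatorname{Req}(q)$, the set of *requisite* stages, consists of the live stages with head in $J_q$.

The set $B_q\subseteq[k-1]$ is the set of outside neighbors of $H_q$ in the moral graph. Theorem 2.1 therefore gives
$$q\text{ is separated}\iff B_q\subseteq\operatorname{dom}\beta. \tag{1}$$
For fixed $k$, the set $\operatorname{Req}(q)$ determines the other three, since its heads form $J_q$ and its scopes have union $H_q\cup B_q$.

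**Remark 3.1.** Call a set $W$ of stages of $\mathcal T$ *consistent* if its contexts are pairwise compatible, and let $D(W)$ be the union of their domains. A *sink* of $W$ is a head of a stage in $W$ that is not in $D(W)$. If $x$ extends all contexts in $W$, then every head in $W$ is an ancestor of a sink in $\mathcal G_x$. Conversely, the stages $s_j(x)$ along a directed path in $\mathcal G_x$ form a consistent set whose only sink is the last node. Hence a stage is live for $(k,\beta)$ exactly when it belongs to a consistent set whose sinks lie in $[k]$ and whose contexts are compatible with $\beta$.

**3.2. The inclusion criterion.** For DAGs, the parameters needed to compute a conditional distribution were identified by Geiger et al. [1990] and Shachter [1998]. The first lemma is the counterpart for CStrees.

**Lemma 3.1.** *Let $q=(k,\beta)$ be a query and let $u\in\mathcal R_{[k-1]}$ extend $\beta$. On $\mathcal M(\mathcal T)$:*

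1. *$f(X_k\mid u)$ is a function of $u_{B_q}$ and $(\theta_s)_{s\in\operatorname{Req}(q)}$, and this function is determined by $k$ and $\operatorname{Req}(q)$;*
2. *$f(X_k\mid u)$ depends on $\theta_s$ if and only if $s\in\operatorname{Req}(k,u)$.*

**Lemma 3.2.** *Let $u,u'\in\mathcal R_{[k-1]}$. Then $f(X_k\mid u)=f(X_k\mid u')$ for all $f\in\mathcal M(\mathcal T)$ if and only if $\operatorname{Req}(k,u)=\operatorname{Req}(k,u')$ and $u,u'$ agree on $B_{(k,u)}$.*

**Proposition 3.3.** *Let $q=(k,\beta)$ be a query and $C=\operatorname{dom}\beta$. The relation $X_k\perp\!\!\!\perp X_{[k-1]\setminus C}\mid X_C=\beta$ holds throughout $\mathcal M(\mathcal T)$ if and only if $q$ is separated. In that case $\operatorname{Req}(k,u)=\operatorname{Req}(q)$ for every $u\in\mathcal R_{[k-1]}$ extending $\beta$.*

The relations attached to the stages of $\mathcal T'$ define $\mathcal M(\mathcal T')$, so the criterion follows at once.

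**Theorem 3.4.** *The inclusion $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$ holds if and only if every stage of $\mathcal T'$ is separated.*

**Corollary 3.5.** *Suppose $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$. Then $\mathcal M(\mathcal G_x)\subseteq\mathcal M(\mathcal G'_x)$ for every $x$. If $i<k$ and $i\to k$ is absent from $\mathcal G'_x$, then $[k-1]\setminus\{i\}$ d-separates $i$ from $k$ in $\mathcal G_x$.*

Two examples on four binary variables show why both steps in the construction of $\mathcal G_q$ are needed. The first is a familiar instance of reasoning by cases; compare [Koller and Friedman, 2009, Chapter 5].

**Example 3.1.** Let $X_1$ and $X_4$ have the empty context in $\mathcal T$. Give $X_3$ the contexts $(X_4=1,X_1=a)$ and $(X_4=2)$, and give $X_2$ the contexts $(X_4=1)$ and $(X_4=2,X_3=a)$, where $a\in[2]$. Let $\mathcal T'$ represent the DAG with all increasing edges except $1\to2$. The union of the $\mathcal G_x$ contains $1\to3\to2$. However, the stages that produce $1\to3$ are not live for $q=(2,\emptyset)$. Node $1$ is isolated in $\mathcal G_q$, and inclusion holds.

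**Example 3.2.** Let $X_2,X_3,X_4$ have the empty context, and give $X_1$ the contexts $(X_4=1,X_2=a)$ and $(X_4=2,X_3=a)$. Let $\mathcal T'$ represent the DAG with all increasing edges except $2\to3$. In each $\mathcal G_x$ one of the nodes $2,3$ is isolated, so $\mathcal M(\mathcal G_x)\subseteq\mathcal M(\mathcal G'_x)$ for all $x$. Yet the graph of the query $(3,X_1=1)$ contains $2\to1\leftarrow3$, and inclusion fails. The outcome-by-outcome criterion of Pensar et al. [2015] therefore does not carry over from equivalence to inclusion.

**3.3. Deciding inclusion.** Deciding whether an individual query is separated is intractable. The following is a CStree version of the known hardness of CSI implication [Corander et al., 2019].

**Proposition 3.6.** *Deciding whether $X_1\perp\!\!\!\perp X_2$ holds throughout $\mathcal M(\mathcal T)$ is coNP-hard, even for binary variables and contexts of size at most three.*

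We will instead treat the stages of $\mathcal T'$ in decreasing order of their heads. Once those with head greater than $k$ are known to be separated, they allow us to count the consistent sets in Remark 3.1 efficiently. The computation is related to contextual variable elimination [Poole and Zhang, 2003] and to conditioning with caching [Darwiche, 2001]. Here the second tree supplies a polynomial bound on the number of values to be stored.

A *word* of length $\ell\le p$ is a sequence $y$ with $y_i\in[d_i]\cup\{\circ,\bullet\}$. Order the letters by $\circ<\bullet<a$ for every $a\in[d_i]$, with distinct states incomparable, and order words coordinatewise. The *support* of $y$ is $\{i:y_i\ne\circ\}$. The *context* of $y$ consists of its entries that are states.

The word $y$ *allows* a stage $(j,\alpha)$ of $\mathcal T$ if $y_i=\alpha_i$ for all $i\in[\ell]\cap\operatorname{dom}\alpha$, and $y_j\neq\circ$ in case $j\le\ell$. Let $\mathcal W(y)$ be the collection of consistent sets of allowed stages whose sinks all lie in $[\ell]$. It contains the empty set. For a set $F$ of stages of $\mathcal T$, put
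$$Z_F(y)=\sum_{\substack{W\in\mathcal W(y)\\ W\subseteq F}}\ \prod_{\substack{i\in D(W)\\ i>\ell}}\frac1{d_i},\qquad\qquad r_F(y)=\frac{Z_F(y)}{Z_F(y\circ)}\quad(\ell<p),$$
where $y\circ$ denotes concatenation.

**Definition 3.2.** A word $\tau$ of length $m-1$, with $m\in[p]$, is *tight* if its support lies in $\operatorname{dom}\beta$ for every stage $(m,\beta)$ of $\mathcal T'$ such that $\beta$ is compatible with the context of $\tau$.

**Lemma 3.7.** *There are at most $(n')^3$ tight words, and they can be listed in polynomial time. Every word $y$ of length less than $p$ has a greatest tight word $\bar y\le y$, which is computable in polynomial time.*

**Lemma 3.8.** *If all stages of $\mathcal T'$ with head $m$ are separated, then $r_F(y)=r_F(\bar y)$ for every $F$ and every word $y$ of length $m-1$.*

Let $S$ denote the set of all stages of $\mathcal T$.

**Lemma 3.9.** *Suppose all stages of $\mathcal T'$ with head greater than $k$ are separated. A stage $s\in S$ with head greater than $k$ is live for $(k,\beta)$ if and only if some tight word has a prefix $y$ of length $k$ whose context is compatible with $\beta$ and for which $Z_S(y)>Z_{S\setminus\{s\}}(y)$.*

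**Theorem 3.10.** *There is a deterministic algorithm that decides $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$ in time polynomial in $n$, $n'$ and $d$. When inclusion holds, it also returns the live stages, and hence $\mathcal G_q$ and $\operatorname{Req}(q)$, for every stage $q$ of $\mathcal T'$.*

**3.4. General staged trees.** A *colored CStree* assigns a color to each stage. Stages of the same color must have the same head and share their parameter vector. Every compatibly labeled staged tree can be presented in this way, by splitting its stages into disjoint contexts. We measure running time by the length of this presentation and by $d$. Part (2) below tests a randomly chosen member of the model, an idea used for linear structural equation models by van Ommen [2024].

**Proposition 3.11.** *Let $\mathcal T'$ be a colored CStree.*

1. *If $\mathcal T$ is a CStree, then $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$ is decidable in deterministic polynomial time.*
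2. *If $\mathcal T$ is also colored, there is a randomized polynomial-time test that always accepts when inclusion holds, and otherwise rejects with probability at least $1/2$.*

**3.5. On Meek's conjecture for CStrees.** If $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal H)$ for two DAGs, then edge additions and equivalence-preserving edge reversals transform $\mathcal G$ into $\mathcal H$ [Chickering, 2002, Theorem 4]. For CStrees, the analogue of adding edges is *refinement*, which keeps the causal ordering and subdivides stages.

**Theorem 3.12.** *There are CStrees on six binary variables with $\mathcal M(\mathcal T)\subsetneq\mathcal M(\mathcal T')$ and the following property. If $\mathcal U$ is a CStree equivalent to $\mathcal T'$, and $\mathcal V$ is a CStree with the same ordering as $\mathcal U$, then*
$$\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal V)\implies\mathcal M(\mathcal T')\subseteq\mathcal M(\mathcal V).$$
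*In particular, no sequence of refinements and replacements by equivalent CStrees leads from $\mathcal T$ to $\mathcal T'$.*

## 4. Inclusion of Interventional CStrees

**4.1. Interventional models.** Let $E$ be a nonempty finite set of experiments, and let $\mathcal I=(I_e)_{e\in E}$ be arbitrary sets of stages of $\mathcal T$. Following Duarte and Solus [2022, Section 4.2], the model $\mathcal M_{\mathcal I}(\mathcal T)$ consists of the tuples $(f^e)_{e\in E}$ of members of $\mathcal M(\mathcal T)$ whose parameters satisfy
$$\theta^e_s=\theta^{e'}_s\qquad\text{whenever }s\notin I_e\cup I_{e'}.$$
Let $\mathcal I'=(I'_e)_{e\in E}$ be targets in $\mathcal T'$ for the same experiments.

**4.2. The interventional criterion.** We record targets by an additional node, as in [Yang et al., 2018]. Let $\mathcal G_q^{e,e'}$ be $\mathcal G_q$ together with a node $w$, which has an edge to the head of each stage in $I_e\cup I_{e'}$ that is live for $q$.

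**Theorem 4.1.** *The inclusion $\mathcal M_{\mathcal I}(\mathcal T)\subseteq\mathcal M_{\mathcal I'}(\mathcal T')$ holds if and only if, for every stage $q=(k,\beta)$ of $\mathcal T'$,*

1. *$q$ is separated, and*
2. *$\operatorname{dom}\beta$ d-separates $k$ from $w$ in $\mathcal G_q^{e,e'}$ whenever $e\ne e'$ and $q\notin I'_e\cup I'_{e'}$.*

*The inclusion is decidable in deterministic time polynomial in $n$, $n'$, $d$ and $|E|$.*

Applying the theorem in both directions gives the following.

**Corollary 4.2.** *Two interventional CStrees with arbitrary targets are equivalent if and only if the conditions of Theorem 4.1 hold in both directions. This is decidable in deterministic polynomial time.*

**Example 4.1.** In Example 3.1, take an observational experiment and one experiment that targets a single stage of $X_3$. If its context is $(X_4=1,X_1=1)$, then the stage is not live for $q=(2,\emptyset)$, so $q$ need not be targeted in $\mathcal T'$. If its context is $(X_4=2)$, we obtain the path $w\to3\to2$, and inclusion requires that $q$ be targeted.

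## 5. Discussion

The inclusion order of CStree models can be computed efficiently from their stages, with or without interventions. It cannot, however, be traversed by refinements and equivalences alone. By Theorem 3.12, a backward greedy search that only coarsens equivalent trees can stop at a strict supermodel of the true model. To escape, it needs moves that change the ordering and the model together, and Theorem 3.10 checks whether such a move leads to a submodel.

We have not optimized the degree of the running time. We also leave open whether Proposition 3.11(2) can be derandomized.

## Appendix A. Proofs

**A.1. Proof of Lemma 3.1.** For a stage $s$ with head $j$, write $\theta_s=(1+\varepsilon_s)/d_j$, so that $\sum_a\varepsilon_s(a)=0$. Then
$$f(x)=\frac1{|\mathcal R|}\prod_{j=1}^p\Big(1+\sum_{s=(j,\alpha)}\mathbf 1[\alpha\subseteq x]\,\varepsilon_s(x_j)\Big).$$

(1) Fix $x_{[k-1]}=u$, expand the product, and sum over $x_{k+1},\dots,x_p$. A term is indexed by a set $W$ of stages. It vanishes unless $W$ is consistent and its contexts are compatible with $\beta$. If $W$ has a sink $j>k$, the term depends on $x_j$ only through one factor $\varepsilon_s(x_j)$, so it sums to zero. By Remark 3.1, the surviving terms contain only live stages. We may therefore delete all other stages before summing.

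The $j$th factor now depends only on the family of $j$ in $\mathcal G_q$, and equals $1$ if $j$ is not a node. Factors with $j\notin J_q$ involve no variable of $H_q$, and those with $j\in J_q$ involve only $H_q\cup B_q$. Hence, as a function of $x_k$,
$$f(x_k\mid u)\ \propto\sum_{x_{H_q\setminus\{k\}}}\ \prod_{j\in J_q}\Big(1+\sum_{s=(j,\alpha)\in\operatorname{Req}(q)}\mathbf 1[\alpha\subseteq x]\,\varepsilon_s(x_j)\Big),$$
where $x_{B_q}=u_{B_q}$. This proves (1).

(2) Take $q=(k,u)$. By (1), it suffices to prove dependence on each requisite stage. Introduce indeterminates $\lambda(a)$ for $a\in[d_k]$. With $Y$ uniform on the outcomes extending $u$, set
$$\Phi=\mathbb E\Big[(1+\lambda(Y_k))\prod_j\big(1+\varepsilon_{s_j(Y)}(Y_j)\big)\Big]=|\mathcal R_{[k-1]}|\,f(u)\Big(1+\sum_a\lambda(a)f(a\mid u)\Big). \tag{2}$$
This is a polynomial in $\lambda$ and in linear coordinates for the $\varepsilon_s$. Let *block* $j$ consist of the coordinates of all stages with head $j$, and let block $0$ consist of $\lambda$. The degree of $\Phi$ in each block is at most one, so each block occurs in at most one irreducible factor.

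*Claim.* Let $x\supseteq u$, and add an edge $k\to0$ to $\mathcal G_x$. Let $v_0\to\dots\to v_r$, $r\ge0$, be a directed path with $v_r<k$ and all other nodes $\ge k$. Then a single irreducible factor of $\Phi$ involves $\varepsilon_{s_{v_i}(x)}$ for every $v_i\ne0$, and also involves $\lambda$ if $v_r=0$.

To prove this, substitute $\varepsilon_{s_{v_i}(x)}=t_i\varphi_i$ for $v_i\ne0$, where $\varphi_i$ sums to zero and $\varphi_i(x_{v_i})=1$. If $v_r=0$, substitute $\lambda(a)=t_r\mathbf 1[a=x_k]$. Set all other indeterminates to zero. The result $\Psi$ is multilinear in $t_0,\dots,t_r$ with constant term $1$.

Consider a monomial whose largest index is $i<r$. The node $v_i\ge k$ is not in the scope of any earlier stage on the path. Averaging $\varphi_i(Y_{v_i})$ therefore shows that the coefficient is zero. Thus $\Psi=1+t_rg$, with $g$ free of $t_r$. In any factorization of $\Psi$ into two factors, one is free of $t_r$ and divides $\Psi|_{t_r=0}=1$.

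In the coefficient of $t_0\cdots t_r$, each $Y_{v_i}$ with $i<r$ is forced to equal $x_{v_i}$ by the indicator belonging to the next node. If $v_r\neq0$, then $Y_{v_r}=x_{v_r}$ as well, since $Y$ extends $u$. This coefficient is thus the probability of an event containing $x$, and is positive. So $\Psi$ is irreducible and involves every $t_i$. Exactly one irreducible factor of $\Phi$ has a nonconstant specialization, and this factor proves the claim.

Now let $s=(j,\alpha)$ be live, as witnessed by $x$. Follow a directed path in $\mathcal G_x$ from $j$ until it first reaches $[k]$, and append $0$ if it ends at $k$. The claim shows that $\Phi$ involves $\varepsilon_s$. If $h\in\operatorname{dom}\alpha$ and $h\ge k$, prepending $h$ shows that blocks $h$ and $j$ occur in the same factor. The path $k\to0$ places block $k$ in the factor $\Phi_0$ that involves $\lambda$. Passing from family to family, we find that $\Phi_0$ contains the blocks of $H_q$ and then those of $J_q$. Consequently it involves $\varepsilon_s$ for every $s\in\operatorname{Req}(q)$.

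Suppose $f(X_k\mid u)$ does not depend on such a $\theta_s$, and let a tilde denote the substitution $\varepsilon_s=0$. By (2), $\Phi\,\tilde f(u)=\tilde\Phi\,f(u)$ as polynomials. The irreducible polynomial $\Phi_0$ divides neither $f(u)$, which is nonzero and free of $\lambda$, nor $\tilde\Phi$, which is nonzero and free of $\varepsilon_s$. This is a contradiction. ∎

**A.2. Proof of Lemma 3.2.** Sufficiency is Lemma 3.1(1). Suppose the two conditional laws agree on $\mathcal M(\mathcal T)$. By Lemma 3.1(2), the requisite sets agree. Their contexts are compatible with both $u$ and $u'$, so it remains to show that $u_j=u'_j$ for every head $j<k$ of a requisite stage.

Assume $u_j\ne u'_j$. Given $\theta$ and $0<\delta<1$, define $\theta^\delta$ by changing only the stages $s$ with head $j$: put mass $\delta\theta_s(u_j)$ on $u_j$, and spread the remaining mass evenly over the other states. This multiplies every $f(u,a)$ by $\delta$. Hence
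$$f_\theta(X_k\mid u)=f_{\theta^\delta}(X_k\mid u)=f_{\theta^\delta}(X_k\mid u').$$
The last expression involves the stages with head $j$ only through the numbers $\theta_s^\delta(u'_j)$, which all tend to $1/(d_j-1)$ as $\delta\to0$. Taking the limit shows that $f_\theta(X_k\mid u)$ depends on no stage with head $j$. This contradicts Lemma 3.1(2). ∎

**A.3. Proof of Proposition 3.3.** If $q$ is separated, the relation follows from (1) and Lemma 3.1(1).

Conversely, suppose the relation holds. By Lemma 3.2, the queries $(k,u)$ with $u\supseteq\beta$ have a common requisite set $Q$, and hence common sets $H,J,B$. All these $u$ agree on $B$, so $B\subseteq C$.

A stage is live for $q$ exactly when it is live for one of the $(k,u)$. If such a stage has its head in $J$ or its scope meets $H$, then it lies in $\operatorname{Req}(k,u)=Q$. Thus the nodes of $J$ have the same families in $\mathcal G_q$ as in each $\mathcal G_{(k,u)}$, and no other family of $\mathcal G_q$ meets $H$. It follows that $H_q=H$, $J_q=J$, $B_q=B$ and $\operatorname{Req}(q)=Q$. By (1), $q$ is separated. ∎

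**A.4. Proof of Corollary 3.5.** Let $q=(k,\beta)$ be the stage of $\mathcal T'$ with head $k$ and $\beta\subseteq x$. Then $\operatorname{dom}\beta$ is the parent set of $k$ in $\mathcal G'_x$. The restriction of $\mathcal G_x$ to the ancestors of $[k]$ is a subgraph of $\mathcal G_q$. By Theorems 3.4 and 2.1, $\operatorname{dom}\beta$ therefore d-separates $k$ from the rest of $[k-1]$ in $\mathcal G_x$. As $k$ varies, the corresponding independences define $\mathcal M(\mathcal G'_x)$. The last assertion follows by enlarging the separator within $[k-1]$ in the same moral graph. ∎

**A.5. Proof of Proposition 3.6.** Take a 3-CNF formula with $r\ge1$ clauses. Give its variables and a further node $c_0$ the empty context. For each literal of clause $t$, introduce a node with three contexts. One makes the literal false. The other two make it true and specify a value of $c_{t-1}$. Give a node $c_t$ all eight contexts on the three literal nodes of clause $t$.

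Then $c_0$ is an ancestor of $c_r$ in $\mathcal G_x$ exactly when $x$ satisfies the formula. Number $c_0$ as $1$ and $c_r$ as $2$. Node $1$ has no parents, so in $\mathcal G_{(2,\emptyset)}$ it is isolated if the formula is unsatisfiable. Otherwise it is an ancestor of $2$. Proposition 3.3 completes the reduction. ∎

**A.6. Proof of Lemma 3.7.** Let $\tau$ be tight of length $m-1$. Let $C$ be the domain of its context and let $A=\{i:\tau_i=\bullet\}$. Choose $x\in\mathcal R$ with $x_C=\tau_C$. Choose $x'$ differing from $x$ exactly on $A$, and $x''$ differing from $x$ exactly outside $C$.

Let $\beta,\beta',\beta''$ be the contexts for $m$ in $\mathcal T'$ that these three outcomes extend. By tightness, each of their domains contains $A\cup C$. Therefore $C$ is the set on which $\beta$ and $\beta''$ are both defined and equal, and $\tau_C=\beta_C$. Likewise, $A$ is the set on which $\beta$ and $\beta'$ are both defined and unequal. So $\tau$ is determined by a triple of stages. We list the tight words by forming the candidate for each triple and checking Definition 3.2.

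Words below a given $y$ have a coordinatewise maximum. The maximum of two tight words below $y$ is tight, because a context compatible with that of the maximum is compatible with those of both words. The word $\circ\cdots\circ$ is tight. Hence $\bar y$ is the maximum of the listed words below $y$. ∎

**A.7. Proof of Lemma 3.8.** Say that two stages of $\mathcal T$ are *$m$-linked* if their scopes share a variable $\ge m$. A set $K$ of stages is *$m$-connected* if each member is joined, by a chain of $m$-links within $K$, to a member whose scope contains $m$. We first prove an auxiliary statement.

**Lemma A.1.** *Suppose all stages of $\mathcal T'$ with head $m$ are separated. Let $y$ have length $m-1$, and let $K$ be an $m$-connected union of members of $\mathcal W(y)$. Then the least word $\kappa\le y$ that allows all of $K$ is tight.*

*Proof.* Let $q=(m,\beta)$ be a stage of $\mathcal T'$ with $\beta$ compatible with the context of $\kappa$. All contexts in $K$ are then compatible with $\beta$. By Remark 3.1, every stage of $K$ is live for $q$. Its scope is thus a clique in the moral graph of $\mathcal G_q$. By $m$-connectedness, each of these scopes meets $H_q$. The support of $\kappa$ consists of their elements below $m$, so it lies in $B_q\subseteq\operatorname{dom}\beta$. ∎

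Now fix $y$. Let $L$ be the union of all members of $\mathcal W(y)$, and let $K$ be its largest $m$-connected subset, possibly empty. No stage of $K$ is $m$-linked to a stage of $L\setminus K$, and no scope in $L\setminus K$ contains $m$.

Let $\tau\le y$, so that $\mathcal W(\tau)\subseteq\mathcal W(y)$. If $W\in\mathcal W(\tau)$, then both $W\cap K$ and $W\setminus K$ lie in $\mathcal W(\tau)$. Indeed, a head $j\ge m$ occurs in the context of another stage of $W$, and the two stages are $m$-linked.

Conversely, take members $W_1\subseteq K$ and $W_2\subseteq L\setminus K$ of $\mathcal W(\tau)$. Their contexts agree with $\tau$ below $m$, and the two sets share no variable $\ge m$. So their union lies in $\mathcal W(\tau)$, and its weight is the product of their weights. It follows that
$$Z_F(\tau)=Z_{F\cap K}(\tau)\,Z_{F\setminus K}(\tau).$$
The sum $Z_F(\tau\circ)$ consists of those terms of $Z_F(\tau)$ in which no scope contains $m$. It therefore factors with the same second factor, and
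$$r_F(\tau)=r_{F\cap K}(\tau)\qquad\text{for all }\tau\le y. \tag{3}$$

The splitting also shows that $K$ is a union of members of $\mathcal W(y)$. By Lemma A.1, $\bar y$ allows all of $K$. Thus $\mathcal W(y)$ and $\mathcal W(\bar y)$ have the same members inside $K$, and $r_{F\cap K}(y)=r_{F\cap K}(\bar y)$. Apply (3) to $y$ and to $\bar y$. ∎

**A.8. Proof of Lemma 3.9.** All weights are positive, so the inequality says that $s$ belongs to some $W\in\mathcal W(y)$. If the context of $y$ is compatible with $\beta$, then $s$ is live by Remark 3.1.

Conversely, let $x$ witness that $s$ is live. Follow a directed path in $\mathcal G_x$ from the head of $s$ until it first reaches $[k]$, and let $W$ consist of the stages along it. Let $m$ be the least variable greater than $k$ in their scopes. Consecutive stages share a path node greater than $k$, so $W$ is $m$-connected. Moreover, $W\in\mathcal W(x_{[m-1]})$.

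By Lemma A.1, the least word $\kappa\le x_{[m-1]}$ allowing $W$ is tight. Its prefix $y$ of length $k$ satisfies $W\in\mathcal W(y)$. The context of $y$ is compatible with $\beta$, because $x$ extends both. ∎

**A.9. Proof of Theorem 3.10.** If $y$ has length $p$, any set of allowed stages is consistent. So $Z_F(y)=2^c$, where $c$ is the number of stages of $F$ allowed by $y$. For $y$ of length $m-1$, we claim that
$$Z_F(y)=\frac1{d_m}\sum_{a\in[d_m]}Z_F(ya)-Z_F(y\bullet)+Z_F(y\circ). \tag{4}$$
Every set counted on either side is a consistent $W\subseteq F$ that is allowed by $y$ and has no sink greater than $m$. For such a set there are three cases.

- If $m\in D(W)$, then on the right $W$ occurs only in one of the $Z_F(ya)$. The factor $1/d_m$ gives its weight on the left.
- If $m$ is a sink, then $W$ occurs in every $Z_F(ya)$ and in $Z_F(y\bullet)$, but not in $Z_F(y\circ)$. It contributes zero to both sides.
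- If $m$ lies in no scope of $W$, then $W$ occurs in every sum with the same weight, and is counted once on each side.

This proves (4).

The algorithm first lists the tight words. It uses the $n+1$ sets $F=S$ and $F=S\setminus\{s\}$, and runs through $k=p,\dots,1$. At the start of round $k$ it maintains the following invariant, which is vacuous for $k=p$: all stages of $\mathcal T'$ with head greater than $k$ are separated, and $r_F(\tau)$ is stored for every tight $\tau$ of length at least $k$.

By Lemma 3.8, for any word $y$ of length $k$ we can then evaluate
$$Z_F(y)=Z_F(y\circ^{\,p-k})\prod_{i=0}^{p-k-1}r_F\big(\overline{y\circ^{\,i}}\big), \tag{5}$$
where $\circ^{\,i}$ is a string of $i$ copies of $\circ$. Round $k$ has three steps.

1. For each stage $q=(k,\beta)$ of $\mathcal T'$, find its live stages. A stage with head at most $k$ is live exactly when its context is compatible with $\beta$. For the others, use Lemma 3.9 and (5).
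2. Build each $\mathcal G_q$ and test (1). Reject if some $q$ is not separated.
3. For every tight $\tau$ of length $k-1$, compute and store $r_F(\tau)$ using (4) and (5).

These steps preserve the invariant. If no round rejects, the algorithm accepts. It is correct by Theorem 3.4.

At most $(n+1)(n')^3$ ratios are stored, and $p\le n$. Each step thus takes polynomially many operations. Every $|\mathcal R|Z_F(y)$ is a positive integer at most $2^n|\mathcal R|$, so the stored ratios have $O(n+p\log d)$ bits. Exact arithmetic therefore gives a polynomial running time. ∎

**A.10. Proof of Proposition 3.11.** (1) First apply Theorem 3.10 with the colors of $\mathcal T'$ forgotten, which tests a necessary condition. If it accepts, it remains to compare the conditional laws at any two stages $q=(k,\beta)$ and $q'=(k,\beta')$ of the same color. By Lemma 3.2 and Proposition 3.3, they agree on $\mathcal M(\mathcal T)$ exactly when $\operatorname{Req}(q)=\operatorname{Req}(q')$ and $\beta,\beta'$ agree on $B_q$.

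(2) For each color of $\mathcal T$, with head $j$, draw the first $d_j-1$ probabilities independently and uniformly from $\{i/(4pd):i\in[4p]\}$. The remaining probability is positive. Let $f$ be the resulting distribution.

If inclusion fails, one of the defining equations $f(u,a)f(u')-f(u',a)f(u)=0$ of $\mathcal M(\mathcal T')$ is a nonzero polynomial of degree at most $2p$ in these parameters. A nonzero polynomial of degree $D$ vanishes with probability at most $D/N$ when its variables are drawn independently and uniformly from $N$ values [Schwartz, 1980]. So $f\notin\mathcal M(\mathcal T')$ with probability at least $1/2$. It remains to test membership exactly.

Call $g(x)=\prod_i c_i^{\mathbf 1[\alpha_i\subseteq x]}$, with positive rational $c_i$, a *product form*. We can test $g\equiv1$ in polynomial time as follows. Factor refinement [Bach et al., 1993] computes in polynomial time pairwise coprime integers $b_h>1$ and integers $e_{ih}$ with $c_i=\prod_h b_h^{e_{ih}}$. Then $g\equiv1$ exactly when each function $\sum_i e_{ih}\mathbf 1[\alpha_i\subseteq x]$ vanishes identically. Summing its square over $x$, this is equivalent to
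$$\sum_{i,i'}e_{ih}e_{i'h}\,\big|\{x:\alpha_i\subseteq x,\ \alpha_{i'}\subseteq x\}\big|=0\qquad\text{for all }h.$$
Each cardinality here is zero or a product of state-space sizes. By applying this test to ratios of restrictions, we can also decide whether a product form depends on a given variable.

Start with the product form $g_p=f$, and suppose $g_k(x)=f(x_{[k]})$ is available in product form. For each stage $q=(k,\beta)$ of $\mathcal T'$, choose $u_q\in\mathcal R_{[k-1]}$ extending $\beta$, and compute $\eta_q=f(X_k\mid u_q)$ from $g_k$. Define the product form $g_{k-1}(x)=g_k(x)/\eta_{q(x)}(x_k)$, where $q(x)$ is the stage of $\mathcal T'$ with head $k$ at $x$.

This function is free of $x_k$ exactly when $f(X_k\mid u)$ is constant on each of these stages, and it then equals $f(x_{[k-1]})$. Reject if this test fails, or if two stages of the same color have different $\eta_q$. Otherwise continue down to $k=1$ and accept. At most $dn'$ factors are added in total, and each is a ratio of integers bounded by $(4pd)^p$. The running time is therefore polynomial. ∎

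**A.11. Proof of Theorem 3.12.** Name the variables $z,a,b,c,e,h$, and define three DAGs on the last five:

- $\mathcal A$ is $a\to b\leftarrow h\to c\to e$;
- $\mathcal A'$ has $\operatorname{pa}(b)=\{a,e\}$, $\operatorname{pa}(c)=\{a,e,b\}$, $\operatorname{pa}(h)=\{a,b,c\}$ and no further edges;
- $\mathcal B$ is $a\to c\leftarrow b$, with $e$ and $h$ isolated.

Let $\mathcal T$ have ordering $z,a,h,b,c,e$. The contexts of each variable after $z$ specify $z$, together with all of its parents in $\mathcal A$ if $z=1$, and in $\mathcal B$ if $z=2$. Define $\mathcal T'$ in the same way from $\mathcal A'$ and $\mathcal B$, with ordering $z,a,e,b,c,h$. The local DAGs are these graphs with $z$ added as a parent of every other node.

The model of $\mathcal A'$ is defined by $a\perp\!\!\!\perp e$ and $h\perp\!\!\!\perp e\mid a,b,c$. Both are d-separations in $\mathcal A$, so $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$. The inclusion is strict by Corollary 3.5 and Theorem 2.2, because the skeletons of $\mathcal A$ and $\mathcal A'$ differ.

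Let $\mathcal U$ be equivalent to $\mathcal T'$. By the same two results, its local DAGs have the skeletons and v-structures of those of $\mathcal T'$. This constrains its ordering:

- the v-structure $a\to b\leftarrow e$ of $\mathcal A'$ puts $a$ and $e$ before $b$;
- the v-structure of $\mathcal B$ puts $b$ before $c$;
- the unshielded noncollider $e-c-h$ of $\mathcal A'$ then puts $c$ before $h$;
- the unshielded noncollider $a-z-e$ puts $z$ before at least one of $a,e$.

So the ordering is a permutation of $z,a,e$, followed by $b,c,h$.

Let $\mathcal V$ have this ordering and satisfy $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal V)$. We show that each local DAG of $\mathcal V$ contains that of $\mathcal U$. By Corollary 3.5, an edge can be missing only if its endpoints are d-separated, in the local DAG of $\mathcal T$, by the other predecessors of its head. This is impossible for endpoints that are adjacent in that DAG. The only other edges of $\mathcal U$ occur when $z=1$, and each has a d-connecting path in $\mathcal A$:

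| Edge | Conditioning set | Connecting path |
|---|---|---|
| $e\to b$ | $z,a$ | $e\leftarrow c\leftarrow h\to b$ |
| $a\to c$ | $z,e,b$ | $a\to b\leftarrow h\to c$ |
| $b\to c$ | $z,a,e$ | $b\leftarrow h\to c$ |
| $a\to h$ | $z,e,b,c$ | $a\to b\leftarrow h$ |

Thus, at every outcome, each context of $\mathcal V$ extends the corresponding context of $\mathcal U$. So $\mathcal V$ refines $\mathcal U$, and $\mathcal M(\mathcal T')=\mathcal M(\mathcal U)\subseteq\mathcal M(\mathcal V)$.

Finally, a sequence of refinements and equivalences from $\mathcal T$ to $\mathcal T'$ would have a last step that enlarges the model. That step would refine some $\mathcal V$ with $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal V)\subsetneq\mathcal M(\mathcal T')$ to a tree equivalent to $\mathcal T'$, which we have just excluded. ∎

**A.12. Proof of Theorem 4.1.** Constant tuples show that interventional inclusion implies $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$. So condition (1) is necessary by Theorem 3.4, and we assume it from now on.

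Adding $w$ creates no moral edge between the old nodes. The outside neighbors of $H_q$ are therefore $B_q\subseteq\operatorname{dom}\beta$, together with $w$ exactly when $w$ has a child in $J_q$. By Theorem 2.1, the d-separation in condition (2) is equivalent to
$$\operatorname{Req}(q)\cap(I_e\cup I_{e'})=\emptyset. \tag{6}$$

The remaining constraints of $\mathcal M_{\mathcal I'}(\mathcal T')$ are $f^e(X_k\mid\beta)=f^{e'}(X_k\mid\beta)$ for $q\notin I'_e\cup I'_{e'}$. If (6) holds, this equality follows from Lemma 3.1(1).

If (6) fails, we may assume that some $s$ lies in $\operatorname{Req}(q)\cap I_e$. By Lemma 3.1(2) and Proposition 3.3, there are two parameter vectors that differ only at $s$ and give different laws $f(X_k\mid\beta)$. Use one in experiment $e$ and the other in all remaining experiments. The resulting tuple lies in $\mathcal M_{\mathcal I}(\mathcal T)$ and violates the constraint.

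Finally, Theorem 3.10 decides condition (1) and returns the sets needed to check (6). ∎

## References

Y. Alexandr, E. Duarte, and J. Vill. Decomposable context-specific models. arXiv:2210.11521, 2022.

E. Bach, J. Driscoll, and J. Shallit. Factor refinement. *J. Algorithms*, 15, 1993.

T. Boege and L. Solus. Real birational implicitization for statistical models. arXiv:2410.23102, 2024.

C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *UAI*, 1996.

D. M. Chickering. Optimal structure identification with greedy search. *J. Mach. Learn. Res.*, 3, 2002.

J. Corander, A. Hyttinen, J. Kontinen, J. Pensar, and J. Väänänen. A logical approach to context-specific independence. *Ann. Pure Appl. Logic*, 170, 2019.

A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126, 2001.

E. Duarte and L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, version of January 2022. Revised version in *J. R. Stat. Soc. Ser. B*, doi:10.1093/jrsssb/qkaf059. Statements and numbering are cited from the 2022 version.

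D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20, 1990.

C. Görgen and J. Q. Smith. Equivalence classes of staged trees. *Bernoulli*, 24, 2018.

T. Kočka, R. Bouckaert, and M. Studený. On characterizing inclusion of Bayesian networks. In *UAI*, 2001.

D. Koller and N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Min. Knowl. Discov.*, 29, 2015.

D. Poole and N. L. Zhang. Exploiting contextual independence in probabilistic inference. *J. Artificial Intelligence Res.*, 18, 2003.

F. L. Rios, A. Markham, and L. Solus. Scalable structure learning for sparse context-specific systems. arXiv:2402.07762, 2024.

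J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27, 1980.

R. D. Shachter. Bayes-ball: the rational pastime. In *UAI*, 1998.

T. van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. arXiv:2406.09049, 2024.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

K. D. Yang, A. Katcoff, and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. In *ICML*, 2018.
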